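# Zeroth-Order Semidefinite Programming with Coarse Eigenvalue Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite program with $m$ constraints and $n\times n$ matrices can be solved by minimizing a largest eigenvalue over the simplex. We ask how accurate the eigenvalue estimates must be when they are the only access to the problem. Earlier methods need error at most $\varepsilon/m$, and the zeroth-order quantum mirror descent of Augustino et al. needs about $\varepsilon^5/m^{4.5}$. We show that adversarial error $\theta=O(\varepsilon^3/\ln n)$ can be tolerated, however large $m$ is. This is optimal up to a factor $\ln m$: beyond it, no quantum algorithm succeeds with polynomially many queries. Below the threshold, the quantum query complexity is $1+\sqrt{\theta m}$ up to a polynomial in $\ln(mn)/\varepsilon$. Our algorithms query points with negative coordinates, and we prove that this is necessary. With nonnegative queries only, error $16/m$ can already force exponentially many queries in $1/\varepsilon$.

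## 1 Introduction

Semidefinite programs (SDPs) are a basic tool of optimization and quantum information. Normalized SDPs, linear programs (LPs) and zero-sum games all reduce to the following problem [2]:

$$
\text{Find }\bar y\in\Delta^m\text{ with } f(\bar y)-\min_{y\in\Delta^m}f(y)\le\varepsilon,\qquad f(y):=\lambda_{\max}\Big(B_0+\sum_{i=1}^m y_iB_i\Big). \tag{EIG}
$$

Here $\Delta^m$ is the probability simplex, and the $B_i$ are symmetric $n\times n$ matrices of operator norm at most $1$.

Augustino et al. [1] solve (EIG) with $\widetilde O(\varepsilon^{-2})$ quantum evaluations of $f$, by combining mirror descent with Jordan's gradient estimation [10]. Their evaluations must be accurate to $\widetilde O(\varepsilon^5/m^{4.5})$. The cost of quantum eigenvalue estimation is inversely proportional to its error, so they diagonalize the matrix classically instead, and they point to this sensitivity as the obstacle in their approach.

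We ask whether the sensitivity belongs to the algorithm or to the problem. For general convex functions on the simplex it belongs to the problem, since the error cannot be much larger than $\varepsilon/m$. Largest eigenvalues turn out to be an exception. Our contributions are as follows.

- In Section 2, we show that error $O(\varepsilon^3/\ln n)$ suffices (Theorem 2.1). For every smaller error $\theta$, we determine how the quantum query complexity depends on $\theta m$ (Theorem 2.2). See Table 1.
- In Section 3, we show that the threshold $\varepsilon^3/\ln n$ is optimal up to a factor $\ln m$ (Theorem 3.1). We also show that the tolerance falls back to about $\varepsilon/m$ if either the negative queries or the eigenvalue structure is removed (Theorem 3.2).

**Notation.** We write $B(y)=B_0+\sum_i y_iB_i$, and $f^\star=f(y^\star)$ for the minimum of $f$ over $\Delta^m$. The vector $e_i$ is a standard basis vector, and $\mathbf 1_A$ is the indicator of $A\subseteq[m]$. The notation $\widetilde O$ hides polylogarithmic factors in $m$, $1/\varepsilon$ and $\ln n$. Algorithms must succeed with probability at least $2/3$. Throughout, $m,n\ge2$ and $\varepsilon\le1/2$.

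## 2 Low-precision setting: mirror descent with backward differences

**Table 1.** *Evaluation error and query complexity for (EIG).*

| Method | Queries | Error $\theta$ | Number of queries |
|---|---|---|---|
| Quantum mirror descent [1] | quantum | $\widetilde O(\varepsilon^5/m^{4.5})$ | $\widetilde O(\varepsilon^{-2})$ |
| Simulated annealing [3] | classical | $O(\varepsilon/m)$ | $\widetilde O(m^{4.5})$ |
| Quantum simulated annealing [4] | quantum | $O(\varepsilon/m)$ | $\widetilde O(m^3)$ |
| **Theorem 2.1** | classical | $O(\varepsilon^3/\ln n)$ | $O(m\ln m/\varepsilon^2)$ |
| **Theorem 2.2** | quantum | any $\theta=O(\varepsilon^3/\ln n)$ | $(1+\sqrt{\theta m})\,\mathrm{poly}(\ln(mn)/\varepsilon)$ |
| **Theorem 2.2** (lower bound) | quantum | any $\theta$ | $\Omega(\sqrt{\theta m/\varepsilon})$ |
| **Theorem 3.1** (lower bound) | quantum | $320\,r^3\varepsilon^3\ln m/\ln n$ | $\Omega(m^{r/4})$ |

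We use the approximate binary oracle of [1], restricted to a bounded domain.

**Definition 1** ($\theta$-oracle). A $\theta$-oracle is a unitary $|y\rangle|w\rangle\mapsto|y\rangle|w\oplus\tilde f(y)\rangle$. Here $\tilde f$ is an arbitrary function with $|\tilde f(y)-f(y)|\le\theta$ whenever $\|y\|_1\le2$, and $\tilde f=0$ elsewhere.

Finite differences with step $\omega$ amplify the error to $\theta/\omega$, so the step must be long. But $f$ is nonsmooth, and long differences along separate coordinates need not assemble into anything close to a subgradient. Two observations remove this difficulty.

First, a *backward* difference never exceeds the corresponding coordinate of a subgradient. Since $y^\star\ge0$, such an underestimate cannot make $y^\star$ look worse than it is. It therefore suffices to control the underestimate on average over coordinates drawn from the current iterate $p$.

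Second, this average is exactly controlled by a random walk. Take steps $\pm\omega e_i$ with $i\sim p$ and random signs. Each step raises the expected value of $f$ in proportion to the gap between forward and backward differences. Matrix concentration says that $N$ steps raise it by at most $\omega\sqrt{2N\ln n}$. Hence the average gap along the walk is $O(\sqrt{\ln n/N})$, with no dependence on $m$.

This leads to the iteration

$$
p_{t+1,i}\ \propto\ p_{t,i}\exp\Big(-\eta\,\frac{\tilde f(z_t)-\tilde f(z_t-\omega e_i)}{\omega}\Big), \tag{BMD}
$$

where $z_t$ is a sparse sample from $p_t$ followed by such a walk, and $\omega=1/N\approx\varepsilon^2/\ln n$.

**Theorem 2.1** (Informal version of Theorem B.3). *If $\theta=O(\varepsilon^3/\ln n)$, then (BMD) solves (EIG) with $O(m\ln m/\varepsilon^2)$ classical queries.*

A more accurate oracle lets one quantum query return about $1/\theta$ backward differences at once. Amplitude amplification then searches over the resulting $\theta m$ blocks of coordinates. The coordinates in a block perturb each other's differences, so a fixed partition into blocks can be misleading. We use a pool of random blocks and run mirror descent over pairs (block, coordinate).

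**Theorem 2.2** (Informal version of Theorems C.3 and D.2). *For every $\theta=O(\varepsilon^3/\ln n)$, a quantum algorithm solves (EIG) with $(1+\sqrt{\theta m})\,\mathrm{poly}(\ln(mn)/\varepsilon)$ queries. Every quantum algorithm needs $\Omega(\sqrt{\theta m/\varepsilon})$ queries.*

**Remark 1.** Classical algorithms need $\Omega(m/\ln(1/\theta))$ queries (Proposition D.5). The exponential speedup in $m$ found in [1] thus survives up to $\theta\approx1/m$, and shrinks to a quadratic one as $\theta$ approaches the threshold. If a query costs $1/\theta$, as in phase estimation, the total cost is $\sqrt m\,\mathrm{poly}(\ln(mn)/\varepsilon)$ at the coarsest precision. No other choice of $\theta$ improves the power of $m$.

**Remark 2.** In the notation of [1], take $B_0=C/(2r_d)$ and $B_i=(\tilde b_iI-A_i)/2$, with one slack coordinate. Solving the SDP to accuracy $\varepsilon'$ then needs eigenvalue estimates with error of order $(\varepsilon'/r_pr_d)^3/\ln n$.

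**Related work.** Lower bounds for convex optimization with adversarial evaluation error were proved by Singer and Vondrák [6]. Risteski and Li [5] showed that polynomially many queries on the Euclidean ball in dimension $d$ tolerate error $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$, up to logarithms, and no more. The guarantees based on annealing [3, 4], quantum dynamics [7], one-point feedback [8] and higher-order smoothness [9] also have tolerances that decay polynomially with the dimension. We know of no earlier polynomial-query method for (EIG) whose tolerance is independent of $m$. Sublinear-time solvers such as [14, 15, 16, 17] read the matrices themselves and do not apply in this oracle model.

Several ingredients come from earlier work. Bounding second differences of a convex function on average is the basis of the subgradient estimators in [11, 12], which average over a small box in all $m$ coordinates. Our walk is closer to the switching argument of Devroye, Lugosi and Neu [13]. Sparse sampling is Maurey's empirical method. Sampling from implicit exponential weights by amplitude amplification follows van Apeldoorn and Gilyén [15].

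## 3 Lower bounds: the cubic threshold and negative weights

The exponent $3$ in Theorem 2.1 arises as the product of a step of length $\varepsilon^2$ and a slope of size $\varepsilon$. It cannot be improved.

**Theorem 3.1** (Informal version of Theorem D.3). *Let $r\ge 2$, let $\varepsilon$ be small in terms of $r$, and suppose $n\ge m^2$ and $m\ge\mathrm{poly}(\ln n/\varepsilon)$. If $\theta\ge320\,r^3\varepsilon^3\ln m/\ln n$, then every quantum algorithm needs $\Omega(m^{r/4})$ queries.*

The hard instance is built from the Euclidean norm, which is the largest eigenvalue of a small matrix. Hidden coordinates earn a linear reward of slope about $\varepsilon$, but only when they are left out of the norm. On a query that touches few of them, this changes the value by a factor $1+O(\varepsilon^2)$. A second norm term, as in [18], masks the change once the norm exceeds $O(\varepsilon)$. The remaining signal is $O(\varepsilon^3)$, and a Kronecker sum of $L$ copies divides it by $L$.

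Our algorithms evaluate $f$ slightly outside the nonnegative orthant. For a game, this means querying "mixed strategies" with negative probabilities. The next result shows that this cannot be avoided.

**Theorem 3.2** (Informal version of Theorem D.4). *Suppose that only nonnegative queries are allowed. For $n=r$, $\varepsilon=1/(2r)$ and $\theta=16/m$, every quantum algorithm needs $\Omega(2^r)$ queries, even for diagonal matrices. The same bound holds with signed queries for general convex functions that are $1$-Lipschitz in $\ell_1$.*

With signed queries and $m\ge Cr^3\ln r$, Theorem 2.2 solves the same diagonal instances with $\mathrm{poly}(r,\ln m)$ queries.

## 4 Conclusion and discussions

The precision needed to minimize a largest eigenvalue is governed by the logarithm of the matrix size, rather than by the number of variables. The threshold is $\varepsilon^3/\ln n$ up to a factor $\ln m$, and below it the quantum query complexity grows as $\sqrt{\theta m}$.

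*Limitations and future work.* These are query bounds, and we do not claim faster running times than solvers that read the matrices. The polynomial in Theorem 2.2 has large degree and has not been optimized. At the very high precision assumed in [1], their dependence on $\varepsilon$ is better. The factor $\ln m$ in the threshold remains open. Finally, the instance in Theorem 3.1 uses noncommuting matrices, so LPs and games might tolerate more error than SDPs.

## References

[1] B. Augustino, E. Fontana, D. Herman, J. L. Kim, J. Watkins, S. Chakrabarti, M. Pistoia. Fast zeroth-order convex optimization with quantum gradient methods. arXiv:2503.17356, 2025.

[2] C. Helmberg, F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 2000.

[3] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. *COLT*, 2015.

[4] T. Li, R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. *NeurIPS*, 2022.

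[5] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[6] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[7] S. Chakrabarti et al. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332, 2025.

[8] Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

[9] T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[10] S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

[11] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[12] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 2020.

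[13] L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

[14] J. van Apeldoorn, A. Gilyén. Improvements in quantum SDP-solving with applications. *ICALP*, 2019.

[15] J. van Apeldoorn, A. Gilyén. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.

[16] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.

[17] F. Brandão, A. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time. arXiv:2609.40302, 2026.

[18] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[20] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[21] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 2002.

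[22] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

[23] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

---

# Technical Appendices

Appendix A collects preliminaries. Appendix B analyzes the classical iteration, Appendix C gives the quantum algorithm, and Appendix D proves the lower bounds.

## A Preliminaries

### A.1 Notation

The function $f$ is convex and $1$-Lipschitz in $\ell_1$. We treat query points and answers as real numbers, since fine rounding changes $\theta$ by an arbitrarily small amount. In Appendices B and C we fix

$$a=\varepsilon/100,\qquad N=\lceil 2a^{-2}\ln n\rceil,\qquad \omega=1/N.$$

Define

$$D_i^-(z)=\frac{f(z)-f(z-\omega e_i)}{\omega},\qquad D_i^+(z)=\frac{f(z+\omega e_i)-f(z)}{\omega},\qquad \kappa_i=D_i^+-D_i^-.$$

For a density matrix $\rho$, let $g(\rho)=(\operatorname{tr}\rho B_i)_{i\in[m]}\in[-1,1]^m$. Call $\rho$ *$\gamma$-top at $z$* if $\operatorname{tr}\rho B(z)\ge f(z)-\gamma$. In that case, for all $x$,

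$$f(x)\ge\operatorname{tr}\rho B(x)\ge f(z)-\gamma+\langle g(\rho),x-z\rangle. \tag{1}$$

Taking $x=z\mp\omega e_i$ gives

$$D_i^-(z)-\gamma/\omega\ \le\ g_i(\rho)\ \le\ D_i^+(z)+\gamma/\omega. \tag{2}$$

Let $\rho_x$ be the projector onto a fixed top eigenvector of $B(x)$. It is $0$-top at $x$. Since $\|B(x)-B(z)\|_{\rm op}\le\|x-z\|_1$, it is $2\|x-z\|_1$-top at every $z$.

### A.2 Standard tools

**Fact 1** ([19, Theorem 4.6.1]). If $M_1,\dots,M_N$ are symmetric $n\times n$ matrices of norm at most $1$ and $s_l$ are independent uniform signs, then $\mathbb E\,\lambda_{\max}(\sum_l s_lM_l)\le\sqrt{2N\ln n}$. With our choice of $N$, this is at most $aN$.

**Fact 2** ([20, Theorem 2.2], rescaled). Let $\ell_1,\dots,\ell_T\in[-2,2]^{\mathcal E}$, and let $w_t\propto\exp(-\eta\sum_{s<t}\ell_s)$ be distributions on a finite set $\mathcal E$. For every distribution $u$ on $\mathcal E$,

$$\sum_t\langle w_t-u,\ell_t\rangle\le\frac{\ln|\mathcal E|}{\eta}+2\eta T.$$

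**Fact 3** ([21]). Suppose a quantum procedure accepts with probability $\mu\ge\mu_0$. An expected $O(\mu_0^{-1/2})$ calls to it and its inverse yield an exact sample of its output conditioned on acceptance. With $O(\mu_0^{-1/2}\ln(1/\nu))$ calls, one estimates $\mu$ within a factor $3/2$, except with probability $\nu$.

## B Mirror descent with backward differences

### B.1 The query point

Given $p\in\Delta^m$, draw independently indices $j_1,\dots,j_N,i_1,\dots,i_N\sim p$, uniform signs $s_1,\dots,s_N$, and $K$ uniform in $\{0,\dots,N-1\}$. Set

$$\hat y=\omega\sum_{l\le N}e_{j_l},\qquad z=\hat y+\omega\sum_{l\le K}s_le_{i_l}. \tag{3}$$

Then $\hat y\in\Delta^m$ and $\|z\|_1\le2-\omega$. The set $\mathcal Z$ of all possible values of $z$ has size at most $(2m+1)^{2N}$.

**Lemma B.1.** *The points in (3) satisfy:*

1. $\mathbb E f(\hat y)\le f(p)+2a$;
2. $\mathbb Ef(z)\ge f(p)$ *and* $\mathbb E\,\lambda_{\max}(B(z)-B(p))\le3a$;
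3. $\mathbb E\langle p,\kappa(z)\rangle\le2a$.

*Proof.* Let $j_l'$ be independent copies of the $j_l$. By Jensen's inequality, symmetry and Fact 1,

$$\mathbb E\,\lambda_{\max}(B(\hat y)-B(p))\le\mathbb E\,\lambda_{\max}\Big(\omega\sum_l s_l(B_{j_l}-B_{j'_l})\Big)\le2a.$$

Subadditivity of $\lambda_{\max}$ gives the first claim. The walk adds at most $a$ to this bound, by Fact 1. Also $\mathbb Ez=p$, so convexity gives the rest of the second claim.

For the third, let $z^{(k)}=\hat y+\omega\sum_{l\le k}s_le_{i_l}$. Averaging over step $k+1$ gives

$$\mathbb Ef(z^{(k+1)})-\mathbb Ef(z^{(k)})=\frac\omega2\,\mathbb E\langle p,\kappa(z^{(k)})\rangle.$$

Sum over $k=0,\dots,N-1$ and use $\omega=1/N$:

$$\tfrac12\,\mathbb E\langle p,\kappa(z)\rangle=\mathbb Ef(z^{(N)})-\mathbb Ef(\hat y)\le\mathbb E\,\lambda_{\max}\Big(\omega\sum_{l\le N}s_lB_{i_l}\Big)\le a.\qquad\square$$

### B.2 Convergence

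The quantum algorithm keeps several copies of each coordinate, so we work in that generality. Let $\mathcal E$ be a finite set with a surjection $\iota:\mathcal E\to[m]$.

**Definition 2.** A vector $\ell\in[-2,2]^{\mathcal E}$ is *admissible at $z$* if there is a density matrix $\rho$ that is $a\omega$-top at $z$ such that:

- **(L)** $\ell(e)\ge D^-_{\iota(e)}(z)-a$ for every $e\in\mathcal E$;
- **(U)** for every $i$, the average of $\ell$ over $\iota^{-1}(i)$ is at most $g_i(\rho)+a$.

Set $\eta=a/4$ and $T=\lceil8a^{-2}\ln|\mathcal E|\rceil$. For $t=1,\dots,T$, do the following.

1. Let $w_t\propto\exp(-\eta\sum_{s<t}\ell_s)$. Choose a distribution $\tilde w_t$ with $\|\tilde w_t-w_t\|_1\le a$, and let $p_t\in\Delta^m$ be its image under $\iota$.
2. Draw $(\hat y_t,z_t)$ from $p_t$ as in (3).
3. Receive a vector $\ell_t$ that is admissible at $z_t$.

Output $\bar y=\frac1T\sum_t\hat y_t$.

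**Proposition B.2.** *The output satisfies $\mathbb Ef(\bar y)-f^\star\le14a$. Hence it solves (EIG) with probability at least $0.86$.*

*Proof.* Let $\rho_t$ witness the admissibility of $\ell_t$, and put $g_t=g(\rho_t)$. Let $u$ spread the mass $y_i^\star$ uniformly over $\iota^{-1}(i)$. Since $y^\star\ge0$, (U) gives

$$\langle u,\ell_t\rangle\le\langle y^\star,g_t\rangle+a.$$

By (2), $D_i^-(z_t)\ge g_{t,i}-\kappa_i(z_t)-a$. Together with (L), this gives

$$\langle w_t,\ell_t\rangle\ge\langle\tilde w_t,\ell_t\rangle-2a\ge\langle p_t,g_t\rangle-\langle p_t,\kappa(z_t)\rangle-4a.$$

Moreover,

$$\langle g_t,p_t-y^\star\rangle=\operatorname{tr}\rho_tB(p_t)-\operatorname{tr}\rho_tB(y^\star)\ge f(z_t)-a-\lambda_{\max}(B(z_t)-B(p_t))-f^\star.$$

Combine these three inequalities, condition on the history up to the choice of $\tilde w_t$, and apply Lemma B.1:

$$\mathbb E\langle w_t-u,\ell_t\rangle\ge f(p_t)-f^\star-11a\ge\mathbb Ef(\hat y_t)-f^\star-13a.$$

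By Fact 2, $\sum_t\langle w_t-u,\ell_t\rangle\le aT$. Averaging over $t$ and using convexity proves the first claim. The second follows from Markov's inequality, because $f(\bar y)\ge f^\star$ and $\varepsilon=100a$. $\square$

**Theorem B.3.** *Let $\theta\le a^3/(6\ln n)$. A classical algorithm solves (EIG) with $O(m\ln m/\varepsilon^2)$ queries to a $\theta$-oracle.*

*Proof.* Take $\mathcal E=[m]$, $\tilde w_t=w_t$, and

$$\ell_t(i)=\frac{\tilde f(z_t)-\tilde f(z_t-\omega e_i)}{\omega}. \tag{4}$$

All query points have $\ell_1$-norm at most $2$. Since $N\le3a^{-2}\ln n$, we have $|\ell_t(i)-D_i^-(z_t)|\le2\theta N\le a$. This gives (L), and (U) follows from (2) with $\rho=\rho_{z_t}$. Proposition B.2 applies, and each round uses $m+1$ queries. $\square$

## C The quantum algorithm

We may assume $\theta>0$. Set

$$\sigma=\frac{8\theta}{a},\qquad k=\frac{a\omega}{8\sigma}=\frac{a^2\omega}{64\theta},\qquad\beta=\sqrt{a/6}.$$

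### C.1 Measuring a block of backward differences

For $R\subseteq[m]$ and $i\in R$, let $A$ be a uniformly random subset of $R\setminus\{i\}$, and define

$$\ell^\circ(z,R,i)=\mathbb E_A\,\frac{f(z-\sigma\mathbf 1_A)-f(z-\sigma\mathbf 1_A-\sigma e_i)}{\sigma}\in[-1,1].$$

The next lemma is Jordan's procedure with one qubit per coordinate.

**Lemma C.1.** *Let $z\in\mathcal Z$ and $|R|\le2k$. Two queries produce random variables $X_i\in\{\pm1/\beta\}$, for all $i\in R$ simultaneously, whose means $\ell(z,R,i):=\mathbb EX_i$ satisfy $|\ell(z,R,i)-\ell^\circ(z,R,i)|\le a/2$.*

*Proof.* Since $|R|\sigma\le a\omega/4$, all points $z-\sigma\mathbf 1_A$ with $A\subseteq R$ lie in the oracle's domain. Compute $\tilde f$, apply a phase and uncompute, to prepare

$$2^{-|R|/2}\sum_{A\subseteq R}\exp\!\big(-\mathrm i\beta\tilde f(z-\sigma\mathbf 1_A)/\sigma\big)\,|A\rangle.$$

Measure the Pauli operator $Y$ on every qubit, and divide the outcomes by $\beta$. Then $\mathbb EX_i=\beta^{-1}\mathbb E_A\sin(\beta\tilde D_A)$, where $\tilde D_A$ is the quotient in the definition of $\ell^\circ$ with $\tilde f$ in place of $f$.

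Replacing $f$ by $\tilde f$ changes that quotient by at most $2\theta/\sigma=a/4$. In particular $|\tilde D_A|\le2$, so $|\beta^{-1}\sin(\beta\tilde D_A)-\tilde D_A|\le8\beta^2/6\le a/4$. $\square$

### C.2 A pool of random blocks

Set

$$P=\lceil64a^{-2}\ln(100m|\mathcal Z|)\rceil,\quad k_0=3\ln(500mP/a),\quad q=\min\{a/4,\,k/m\},\quad M=\lceil P/q\rceil.$$

Draw independent blocks $R_1,\dots,R_M\subseteq[m]$, each containing every coordinate independently with probability $q$. Let $\mathcal E=\{(b,i):i\in R_b\}$ and $\iota(b,i)=i$.

**Lemma C.2.** *Suppose $k\ge k_0$. With probability at least $0.97$, every block has size at most $2k$, the map $\iota$ is surjective, and for every $z\in\mathcal Z$ the vector $(\ell(z,R_b,i))_{(b,i)\in\mathcal E}$ is admissible at $z$.*

*Proof.* We have $qm\le k$ and $M\le5mP/a$. By the Chernoff bound, some block has size above $2k$ with probability at most $Me^{-k/3}\le0.01$. Likewise, some coordinate lies in fewer than $P/2$ blocks with probability at most $me^{-P/8}\le0.01$.

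*Condition (L).* Let $|R|\le2k$ and $A\subseteq R\setminus\{i\}$, and put $x=z-\sigma\mathbf 1_A-\sigma e_i$. By (1) at the point $x$, the quotient in $\ell^\circ$ is at least $g_i(\rho_x)$. The state $\rho_x$ is $(a\omega/2)$-top at $z$, so (2) gives $g_i(\rho_x)\ge D_i^-(z)-a/2$. Lemma C.1 now yields (L).

*Condition (U).* Let $A^\circ\subseteq[m]$ contain each coordinate independently with probability $q/2$, and define

$$\rho=\mathbb E\,\rho_{z-\sigma\mathbf 1_{A^\circ}}.$$

This state does not depend on $i$ or on the pool. It is $a\omega$-top at $z$, because $2\sigma\,\mathbb E|A^\circ|=\sigma qm\le a\omega/8$.

By (1), the quotient in $\ell^\circ$ is at most $g_i(\rho_{z-\sigma\mathbf 1_A})$. For a random block $R$ conditioned on $i\in R$, the set $A$ has the law of $A^\circ\setminus\{i\}$. This differs from $A^\circ$ with probability $q/2$. Therefore

$$\mathbb E[\ell^\circ(z,R,i)\mid i\in R]\le g_i(\rho)+q\le g_i(\rho)+a/4.$$

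Fix $z$ and $i$, and condition on which blocks contain $i$. These blocks are independent with the conditional law above. If there are at least $P/2$ of them, Hoeffding's inequality shows that the average of $\ell^\circ(z,R_b,i)$ exceeds its mean by more than $a/4$ with probability at most $e^{-Pa^2/64}$. A union bound over $z$ and $i$ costs $0.01$. Adding the error $a/2$ from Lemma C.1 gives (U). $\square$

### C.3 Sampling and query complexity

**Theorem C.3.** *Let $0<\theta\le a^3/(6\ln n)$. A quantum algorithm solves (EIG) with $(1+\sqrt{\theta m})\,\mathrm{poly}(\ln(mn)/\varepsilon)$ queries to a $\theta$-oracle.*

*Proof.* We first choose the blocks. If $k\ge k_0$, use the pool of Lemma C.2 and the losses $\ell_t(b,i)=\ell(z_t,R_b,i)$. If $k<k_0$, use the $M=m$ singleton blocks and the losses (4). In this second case $\theta>a^2\omega/(64k_0)$. In both cases, therefore,

$$M\le(1+\theta m)\,\mathrm{poly}(\ln(mn)/\varepsilon).$$

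We run the method of Appendix B.2, storing only the points $z_s$. It remains to sample from a distribution close to $w_t$. Write

$$W(b,i)=\exp\Big(-\eta\sum_{s<t}\ell_s(b,i)\Big),\qquad Z_t=\sum_{e\in\mathcal E}W(e),$$

and suppose that we know a number $\Lambda_t\in[2Z_t,16Z_t]$. Consider the following procedure $\mathcal S$.

1. Choose $b\in[M]$ uniformly.
2. Estimate all $\ell_s(b,i)$, for $s<t$ and $i\in R_b$, to within $a/(10\eta T)$, with total failure probability at most $\nu=a/(400M)$. Let $\hat W(b,i)$ be the resulting weights.
3. If $\sum_i\hat W(b,i)\le\Lambda_t$, accept and output $(b,i)$ with probability $\hat W(b,i)/\Lambda_t$. Reject in all remaining cases.

Step 2 uses $\mathrm{poly}(\ln(mn)/\varepsilon)$ queries, by Lemma C.1 and Hoeffding's inequality, or directly by (4).

When step 2 succeeds, $|\hat W/W-1|\le a/9$ and $\sum_i\hat W(b,i)\le\Lambda_t$. Let $\pi(e)$ be the probability that $\mathcal S$ outputs $e$, and let $\mu=Z_t/(\Lambda_tM)\ge1/(16M)$. Then

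$$\|\pi-\mu w_t\|_1\le\frac a9\,\mu+2\nu\le\frac a5\,\mu.$$

So the conditional output distribution $\tilde w_t=\pi/\|\pi\|_1$ is within $a$ of $w_t$, and the acceptance probability is within a factor $1\pm a/5$ of $\mu$.

Defer the measurements in $\mathcal S$ and apply Fact 3. Each of the $2N$ independent samples needed in (3) costs $O(\sqrt M)$ expected calls to $\mathcal S$. Another $O(\sqrt M\ln T)$ calls give $\hat Z_t\in[Z_t/2,2Z_t]$, except with probability $1/(100T)$. Since $Z_{t+1}/Z_t\in[e^{-a/2},e^{a/2}]$, the choice $\Lambda_{t+1}=5\hat Z_t$ is valid for the next round. We start with $\Lambda_1=2|\mathcal E|$.

Proposition B.2 applies to the idealized execution in which any failed estimate $\hat Z_t$ is replaced by $Z_t$. The actual execution differs from it with probability at most $0.01$. The expected number of calls to $\mathcal S$ in the idealized execution is $O(T(N+\ln T)\sqrt M)$, and we stop at ten times this bound. The total failure probability is at most $0.03+0.14+0.01+0.1<1/3$. $\square$

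## D Lower bounds

### D.1 The hybrid argument

The following is a standard form of the argument in [22].

**Lemma D.1.** *Let $(f_S,\tilde f_S)$ be a random instance and oracle, and let $\tilde f_\circ$ be a fixed function. Suppose that every query point $y$ has $\Pr_S[\tilde f_S(y)\ne\tilde f_\circ(y)]\le\nu$. Suppose also that every $y\in\Delta^m$ is $\varepsilon$-optimal for $f_S$ with probability at most $1/4$. Then every quantum algorithm needs at least $1/(7\sqrt\nu)$ queries.*

*Proof.* Let $\psi_S$ and $\psi_\circ$ be the final states of a $Q$-query algorithm under the two oracles. Let $\phi_t$ be the state before query $t$ under $\tilde f_\circ$, and let $\Pi_S$ project onto the points where the oracles differ. Replacing one query at a time gives $\|\psi_S-\psi_\circ\|\le2\sum_t\|\Pi_S\phi_t\|$.

Since $\mathbb E\|\Pi_S\phi_t\|^2\le\nu$, Minkowski's inequality gives $(\mathbb E\|\psi_S-\psi_\circ\|^2)^{1/2}\le2Q\sqrt\nu$. Measuring $\psi_\circ$ solves $f_S$ with probability at most $1/4$. Hence $\sqrt{2/3}\le1/2+2Q\sqrt\nu$. $\square$

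**Theorem D.2.** *For $m\ge8$, solving (EIG) requires at least $\frac1{14}\sqrt{\theta m/\varepsilon}$ quantum queries.*

*Proof.* Choose $j\in[m]$ uniformly, and let $f_j(y)=-2\varepsilon y_j$. The oracle returns $0$ if $|f_j(y)|\le\theta$, and $f_j(y)$ otherwise. A point with $\|y\|_1\le2$ has at most $4\varepsilon/\theta$ coordinates of absolute value above $\theta/(2\varepsilon)$. An $\varepsilon$-optimal point has $y_j\ge1/2$, which holds for at most two values of $j$. Apply Lemma D.1 with $\tilde f_\circ=0$ and $\nu=4\varepsilon/(\theta m)$. $\square$

### D.2 The cubic threshold

**Theorem D.3.** *Let $r\ge2$ be an integer with $100r^3\varepsilon^2\le1$. Suppose that $n\ge m^2$, that $m\ge500\,\varepsilon^{-14}(\ln n)^6$, and that*

$$\theta\ge320\,r^3\varepsilon^3\,\frac{\ln m}{\ln n}.$$

*Then solving (EIG) requires at least $m^{r/4}/7$ quantum queries.*

*Proof.* Set

$$L=\Big\lfloor\frac{\ln n}{2\ln m}\Big\rfloor,\quad s=\lceil\varepsilon^{-2}\rceil,\quad\alpha=5r\varepsilon,\quad\tau=\frac{6\varepsilon}L,\quad\zeta=\frac{\varepsilon^5}{L^2},\quad\theta_0=\frac{80r^3\varepsilon^3}L.$$

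The assumptions give $\theta_0\le\theta$, $\theta_0<\varepsilon$ and $\alpha^2r\le1$.

*The instance.* Partition $[m]$ into $Lrs$ cells, each of size at least $m/(2Lrs)$. Arrange the cells into $L$ bins, with $r$ groups of $s$ cells in each bin. Choose one *hidden* coordinate in every cell, uniformly and independently. Let $S_{l,b}$ be the set of $s$ hidden coordinates in group $b$ of bin $l$.

For a vector $x$ indexed by bin $l$, define

$$
\varphi_l(x)=\max\Big\{\max_{b\in[r]}\Big[\|x_{\setminus S_{l,b}}\|_2-\alpha\sum_{i\in S_{l,b}}x_i\Big],\ \ 2\|x\|_2-\tau\Big\},
$$

$$
\varphi_\circ(x)=\max\{\|x\|_2,\ 2\|x\|_2-\tau\}.
$$

Here $x_{\setminus S}$ is $x$ with the coordinates in $S$ set to zero. Writing $y^{(l)}$ for the restriction of $y$ to bin $l$, put

$$f_S(y)=\tfrac12\sum_l\varphi_l(y^{(l)}),\qquad f_\circ(y)=\tfrac12\sum_l\varphi_\circ(y^{(l)})\ge0.$$

*The instance has the form (EIG).* We have $\|x\|_2=\lambda_{\max}\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}$. Thus $\varphi_l$ is the largest eigenvalue of an affine block-diagonal matrix with $r+1$ blocks. Its size is at most $(r+1)(m+1)\le m^2$, and the coefficient of each $x_i$ has norm at most $2$.

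Largest eigenvalues add under Kronecker sums. Half the Kronecker sum over the bins therefore represents $f_S$, with size at most $m^{2L}\le n$. It has $\|B_i\|_{\rm op}\le1$ and $\|B_0\|_{\rm op}\le3\varepsilon$. Appending copies of the top-left entry along the diagonal brings the size to $n$ without changing $f_S$.

*The optimum.* Let $y$ be uniform on the hidden coordinates. Then $\|y^{(l)}\|_2\le\varepsilon/L$ and $\alpha\sum_{i\in S_{l,b}}y_i=5\varepsilon/L$. Hence $\varphi_l\le-4\varepsilon/L$ for every $l$, and $f_S^\star\le-2\varepsilon$.

*Queries with few hits.* Call a hidden coordinate $i$ a *hit* of $y$ if $|y_i|>\zeta$. We claim that if $y$ has fewer than $r$ hits, then

$$|f_S(y)-f_\circ(y)|\le\theta_0. \tag{5}$$

Fix a bin $l$ with $h<r$ hits, and write $x=y^{(l)}$ and $\varrho=\|x\|_2$. Some group has no hit, and its bracket is at least $\varrho-2s\zeta$. So $\varphi_l(x)\ge\varphi_\circ(x)-2s\zeta$.

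For the upper bound, fix any group, and let $t$ be the Euclidean norm of $x$ on the hits in that group. By the Cauchy–Schwarz inequality, its bracket is at most

$$\sqrt{\varrho^2-t^2}+\alpha\sqrt h\,t+s\zeta\ \le\ \varrho\sqrt{1+\alpha^2h}+s\zeta\ \le\ \varrho+\tfrac12\varrho\alpha^2h+s\zeta.$$

If $\varrho\le2\tau$, this is at most $\varrho+\tau\alpha^2h+s\zeta$. If $\varrho>2\tau$, it is at most $\frac32\varrho+s\zeta\le2\varrho-\tau+s\zeta$. In both cases $\varphi_l(x)\le\varphi_\circ(x)+\tau\alpha^2h+s\zeta$.

Summing over the bins proves (5):

$$|f_S(y)-f_\circ(y)|\le\tfrac12(\tau\alpha^2r+2Ls\zeta)\le\frac{75r^3\varepsilon^3+2\varepsilon^3}{L}\le\theta_0.$$

*Many hits are unlikely.* A fixed point with $\|y\|_1\le2$ has at most $2/\zeta$ coordinates of absolute value above $\zeta$. Its expected number of hits is therefore

$$\mu\le\frac2\zeta\cdot\frac{2Lrs}m\le\frac{8rL^3}{\varepsilon^7m}.$$

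The cells contribute independent indicator variables, so

$$\Pr[\text{at least }r\text{ hits}]\le\frac{\mu^r}{r!}\le\Big(\frac{22L^3}{\varepsilon^7m}\Big)^r\le m^{-r/2}.$$

Let the oracle return $f_\circ(y)$ when $y$ has fewer than $r$ hits, and $f_S(y)$ otherwise. By (5), this is a $\theta$-oracle. A point with fewer than $r$ hits has $f_S(y)\ge-\theta_0>-\varepsilon$, so it is not $\varepsilon$-optimal. Lemma D.1 applies with $\nu=m^{-r/2}$. $\square$

### D.3 Nonnegative queries and general convex functions

**Theorem D.4.** *Let $1\le r\le\min\{m,n,1/(2\varepsilon)\}$ be an integer, and suppose $32\varepsilon r/m\le\theta<\varepsilon$. Each of the following tasks requires at least*

$$\frac17\Big(\frac{\theta m}{8\varepsilon r}\Big)^{r/2}\ge\frac{2^r}7$$

*quantum queries:*

1. *solving (EIG) for diagonal matrices, when only points $y\ge0$ may be queried;*
2. *minimizing a convex function that is $1$-Lipschitz in $\ell_1$ over $\Delta^m$ to accuracy $\varepsilon$, with signed queries.*

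*Proof.* Partition $[m]$ into $r$ cells of size at least $m/(2r)$. Choose $j_b$ uniformly and independently in cell $b$, and let

$$f_S(y)=\max_{b\in[r]}\,(-2\varepsilon r\,y_{j_b}).$$

This is an instance of (EIG) with diagonal matrices, and its minimum is $-2\varepsilon$.

Fix $y\ge0$ with $\|y\|_1\le2$, and let $y(b)$ be its mass on cell $b$. We have $|f_S(y)|>\theta$ only if $y_{j_b}>\theta/(2\varepsilon r)$ for every $b$. By Markov's inequality and the AM–GM inequality, this has probability at most

$$\prod_b\frac{4\varepsilon r^2\,y(b)}{\theta m}\le\Big(\frac{8\varepsilon r}{\theta m}\Big)^r=:\nu\le4^{-r}.$$

Let the oracle return $0$ whenever $|f_S(y)|\le\theta$, and $f_S(y)$ otherwise. Every $\varepsilon$-optimal point has $|f_S(y)|\ge\varepsilon>\theta$. Lemma D.1 gives the first claim.

For the second, let $y_+$ and $y_-$ be the positive and negative parts of $y$, and define

$$F_S(y)=\min_{u\ge0}\{f_S(u)+\|y-u\|_1\}.$$

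This function is convex and $1$-Lipschitz. For $u\ge0$ we have $\|y-u\|_1=\|y_-\|_1+\|y_+-u\|_1$. Since $f_S$ is $1$-Lipschitz, it follows that $F_S(y)=f_S(y_+)+\|y_-\|_1$. The same argument now applies with the reference oracle $\|y_-\|_1$. $\square$

### D.4 Classical queries

**Proposition D.5.** *For $0<\theta,\varepsilon\le1/8$, a classical randomized algorithm for (EIG) needs $\Omega(m/\ln(1/\theta))$ queries.*

*Proof.* Alice and Bob hold $u,v\in\{0,1\}^m$, and $f(y)=-\langle u+v,y\rangle/2$. They can answer any query to within $\theta$ by exchanging rounded values of $\langle u,y\rangle$ and $\langle v,y\rangle$, using $O(\ln(1/\theta))$ bits.

The minimum of $f$ is $-1$ if the supports of $u$ and $v$ intersect, and at least $-1/2$ otherwise. Running the algorithm with shared randomness and evaluating its output therefore decides set disjointness. That problem requires $\Omega(m)$ bits of randomized communication [23]. $\square$
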